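\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\gd}{g^\dagger}
\DeclareMathOperator{\dist}{dist}

\title{MAP estimators under multiplicative noise:\\ Norm consistency for almost every datum and an exact criterion}
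\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For nonlinear inverse problems with finitely many measurements, a Gaussian prior, and Gaussian multiplicative and additive noise, MAP estimators are known to have a weakly convergent subsequence in the small noise limit. We determine exactly when the whole sequence converges in probability, in the Cameron--Martin norm, to the set of minimum-norm solutions. The forward map need only be continuous, and the multiplicative noise may have any distribution. The criterion does not involve the noise, and it holds for all attainable exact data outside a $\sigma$-porous, hence Lebesgue-null, set. Under classical regularity conditions on the noise we also prove consistency in the large data limit, which had been left open. The same criterion applies there, and for almost every datum the convergence is almost sure. If the forward map is analytic and its derivative is surjective at one point, these conclusions hold for prior-almost every truth. Examples show that the exceptional sets and the modes of convergence cannot be improved in general.
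\end{abstract}

\noindent\textbf{Keywords.} Bayesian inverse problems, multiplicative noise, MAP estimation, minimum-norm solutions, porosity.

\section{Introduction}

Suppose that an unknown element $u^\dagger$ of a separable Banach space $X$ is measured through a map $\G:X\to Y=\R^J$, and that each measurement carries a relative error $\eta^m$ and an absolute error $\eta^a$. We call $\gd=\G(u^\dagger)$ the exact datum, and we let $(\eta^m_k,\eta^a_k)_{k\ge1}$ be independent copies of $(\eta^m,\eta^a)$. Products of vectors are taken componentwise. We study two ways in which the data become more informative:
\begin{enumerate}[(i)]
\item the small noise limit, in which the $n$th estimator is based on the single observation
\begin{equation}\label{eq:small}
y_n=\Big(\mathbf 1+\frac1n\eta^m_n\Big)\gd+\frac1n\eta^a_n;
\end{equation}
\item the large data limit, in which it is based on
\begin{equation}\label{eq:large}
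y_k=(\mathbf 1+\eta^m_k)\gd+\eta^a_k,\qquad k=1,\dots,n.
\end{equation}
\end{enumerate}
Under a Gaussian prior with Cameron--Martin space $E$, a maximum a posteriori (MAP) estimator $u_n$ minimizes the negative log-likelihood plus $\frac12\|u\|_E^2$. Finitely many numbers do not usually determine $u^\dagger$. The natural target is therefore the set $M(\gd)$ of solutions of $\G(u)=\gd$ with least $E$-norm, and we ask whether $\dist_E(u_n,M(\gd))\to0$.

The main theorem of Dunlop \cite{Dunlop} concerns \eqref{eq:small}. It assumes that both errors are Gaussian, that $\G$ is polynomially bounded and Lipschitz on bounded sets, and that $u^\dagger\in E$. It states that almost surely a subsequence of $(u_n)$ converges weakly in $E$, and that such limits solve $\G(u)=\gd$. For \eqref{eq:large}, that paper finds the pointwise limit of the objective functionals but leaves consistency open. Its model is the theorem of Dashti, Law, Stuart and Voss \cite{DLSV} for additive Gaussian noise. Lambley \cite{Lambley} extended the latter to continuous forward maps on any separable Banach space, and there are versions for Besov priors \cite{ABDH} and uniform priors \cite{CHKP}. These theorems concern subsequences, and they do not say which solution is selected. In infinite dimensions the hypothesis $u^\dagger\in E$ also has prior probability zero.

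Minimum-norm limits are familiar in neighbouring settings. Chen, Hosseini, Owhadi and Stuart \cite{CHOS} obtain them along subsequences when the variance in a Gaussian likelihood tends to zero while the datum stays fixed, so that no noise is actually present. In Tikhonov regularization with noise level $\delta$ and parameter $\alpha\to0$, they are obtained when $\delta^2/\alpha\to0$ \cite{EKN}. A fixed prior corresponds to the borderline choice $\alpha=\delta^2$. Convergence for that choice is known under stability estimates that make the solution unique; see for example \cite{HP}. The rates in \cite{NGW,SS} concern a different regime, with a growing number of distinct measurements and a penalty tuned to the sample size.

At the borderline choice the likelihood and the prior contribute terms of the same order, and convergence can fail even for a cubic polynomial on $\R$. We show that failure is governed by the images under $\G$ of balls in $E$. It occurs exactly when, near $\gd$, the image of some ball of more than minimal radius has holes of proportional size that the image of a larger ball enters.

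Several of the ideas we use are classical. Studying an estimator through the magnified parameter set goes back to Chernoff \cite{Chernoff}. Our almost sure result in the large data limit adapts Doob's martingale proof of posterior consistency \cite{Doob}; we apply it to an auxiliary prior on $Y$ in order to control the modes of the actual posterior on $X$. The likelihood estimates are those of Wald and Cram\'er \cite{Wald,vdV}, and our counterexamples use a construction in the manner of Kaufman \cite{Kaufman}.

\subsection{Our contributions}
\begin{itemize}
\item In the small noise limit we give a necessary and sufficient condition for $\dist_E(u_n,M(\gd))\to0$ in probability (Theorem~\ref{thm:small}). It holds for all $\gd\in\G(E)$ outside a $\sigma$-porous set. For every $\gd\in\G(E)$ we obtain the rate $1/n$ for $\G(u_n)$, and a subsequence that converges in norm to a minimum-norm solution. Only continuity of $\G$ is assumed, and $\eta^m$ needs neither a density nor moments.
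\item In the large data limit we prove that $\G(u_n)\to\gd$ almost surely for every $u^\dagger\in X$. The same criterion governs convergence in probability, and $\dist_E(u_n,M(\gd))\to0$ almost surely for Lebesgue-almost every $\gd\in\G(E)$ (Theorem~\ref{thm:large}).
\item We deduce norm consistency for prior-almost every truth at which $\G$ has a surjective derivative, even though such truths typically lie outside $E$ (Corollary~\ref{cor:prior}).
\item We show that the subsequence in \cite{Dunlop} must be allowed to depend on the noise, and that for $J\ge2$ any compact porous set can be exceptional. We also show that in the small noise limit, almost sure convergence can fail for a set of data of positive measure (Section~\ref{ssec:sharp}).
\end{itemize}

\section{The Bayesian approach}
In this section we fix the assumptions, recall the variational description of MAP estimators, and reduce it to a maximization over $Y$. We write $|\cdot|$ and $\dist$ for the Euclidean norm and distance, and $B(g,r)$ for an open ball in $Y$.

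\subsection{The posterior and its modes}
The following assumptions are in force throughout.

\begin{assumptions}\label{ass:main}\leavevmode
\begin{enumerate}[(i)]
\item The prior $\mu_0$ is a centred Gaussian measure with full support on $X$.
\item The map $\G:X\to Y$ is continuous.
\item The vectors $\eta^m$ and $\eta^a$ are independent. The latter has a continuous, strictly positive density $\rho_a$ that tends to zero at infinity.
\end{enumerate}
\end{assumptions}

The space $E$ is separable and is dense in $X$. Put $R(u)=\frac12\|u\|_E^2$ on $E$ and $R=\infty$ elsewhere. We use two properties of $R$:
\begin{enumerate}[(P1)]
\item the sets $\{R\le t\}$, $0\le t<\infty$, are compact in $X$;
\item if $w_k\to w$ in $X$ and $R(w_k)\to R(w)<\infty$, then $\|w_k-w\|_E\to0$.
\end{enumerate}
The first is \cite[Corollary 3.2.4]{Bogachev}. The second holds because an $E$-bounded sequence that converges in $X$ converges weakly in the Hilbert space $E$ to the same limit.

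For $g\in Y$ the vector $\eta^mg+\eta^a$ has density
\[
f_g(x)=\EE\,\rho_a(x-\eta^mg).
\]
To control its tails we use the function
\[
\beta(\tau)=\sup_{|x|\ge\tau/2}\rho_a(x)+\|\rho_a\|_\infty\,\PP(|\eta^m|>\tau/2),
\]
which decreases to zero as $\tau\to\infty$.

\begin{lemma}\label{lem:f}
Each $f_g$ is positive, continuous and bounded by $\|\rho_a\|_\infty$. The map $g\mapsto f_g$ is continuous in the supremum norm, and
\[
f_g(x)\le\beta\Big(\frac{|x|}{1+|g|}\Big).
\]
\end{lemma}

\begin{proof}
The first assertion is immediate. The density $\rho_a$ has a bounded modulus of continuity $\omega$, so $\|f_g-f_{g'}\|_\infty\le\EE\,\omega(|\eta^m||g-g'|)\to0$ as $g'\to g$. Finally, let $\tau=|x|/(1+|g|)$. On the event $|\eta^m|\le\tau/2$ we have $|x-\eta^mg|\ge|x|/2\ge\tau/2$, which gives the bound.
\end{proof}

By a \emph{likelihood} we mean a bounded continuous function $L:Y\to(0,\infty)$. Up to factors independent of $g$, the likelihoods of \eqref{eq:small} and \eqref{eq:large} are
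\begin{equation}\label{eq:lik}
L_n(g)=f_g\big(n(y_n-g)\big)\qquad\text{and}\qquad L_n(g)\propto\prod_{k=1}^np_g(y_k),\quad p_g(y):=f_g(y-g).
\end{equation}
The posterior associated with $L$ is $\mu(\dee u)\propto L(\G(u))\,\mu_0(\dee u)$. Following \cite{DLSV}, a point $u$ is a MAP estimator if
\[
\lim_{r\downarrow0}\frac{\mu(B_X(u,r))}{\sup_{w\in X}\mu(B_X(w,r))}=1.
\]
The next statement is a special case of \cite[Theorem 1.1]{Lambley}.

\begin{theorem}[Lambley]\label{thm:lambley}
Let $\Phi:X\to\R$ be continuous and bounded below. Then the probability measure proportional to $e^{-\Phi}\mu_0$ has MAP estimators, and they are exactly the minimizers of $\Phi+R$.
\end{theorem}

This applies with $\Phi=-\log(L\circ\G)$. When the data are random, $u_n$ denotes any MAP estimator chosen as a measurable function of the observations that enter $L_n$.

\subsection{Reduction to the data space}
For $g\in Y$ and $t\ge0$ define
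\[
V(g)=\inf\{R(u):\G(u)=g\},\qquad K_t=\G(\{R\le t\}).
\]
The function $V$ is finite exactly on $\G(E)$. There, by (P1), the infimum is attained, and $M(g)$ is the set of points that attain it. Hence $\{V\le t\}=K_t$. These sets are compact, so $V$ is lower semicontinuous. By Theorem~\ref{thm:lambley}, if $u$ is a MAP estimator for $L$ and $g=\G(u)$, then
\begin{equation}\label{eq:opt}
R(u)=V(g)\qquad\text{and}\qquad L(g)e^{-V(g)}\ge L(g')e^{-V(g')}\quad\text{for all }g'\in Y.
\end{equation}
The following compactness argument is standard in regularization theory \cite{EKN}.

\begin{lemma}\label{lem:compact}
Let $g\in\G(E)$. Then $M(g)$ is compact in $E$. If $\G(w_k)\to g$ and $\limsup R(w_k)\le V(g)$, then $\dist_E(w_k,M(g))\to0$.
\end{lemma}

\begin{proof}
By (P1), each subsequence of $(w_k)$ has a further subsequence that converges in $X$ to some $w$, and $\G(w)=g$. Along it, $V(g)\le R(w)\le\liminf R(w_k)\le\limsup R(w_k)\le V(g)$. Thus $w\in M(g)$, and (P2) gives convergence in $E$. Taking $w_k\in M(g)$ proves compactness.
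\end{proof}

\section{Stable data}
We now introduce the condition that characterizes consistency and show that it rarely fails. We then relate it to MAP estimators, in a form that serves both limits.

\subsection{The condition and its exceptional set}

\begin{definition}\label{def:stable}
A point $\gd\in\G(E)$ is \emph{stable} if for all $t>s>V(\gd)$,
\[
\dist(g,K_s)=o(|g-\gd|)\qquad\text{as }g\to\gd\text{ with }g\in K_t.
\]
It is \emph{thick} if, for all $s>V(\gd)$, the same holds as $g\to\gd$ in $Y$.
\end{definition}

Thick points are stable, and so are the continuity points of the restriction $V|_{\G(E)}$.

A set $S\subset Y$ is \emph{porous at} $x$ if $\limsup_{g\to x}\dist(g,S)/|g-x|>0$. It is \emph{porous} if it is porous at each of its points, and \emph{$\sigma$-porous} if it is a countable union of porous sets. Such sets are meagre, and they are null by the Lebesgue density theorem; see \cite{Zajicek}.

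\begin{proposition}\label{prop:porous}
The points of $\G(E)$ that are not thick form a $\sigma$-porous set. The points of $\G(E)$ at which $V$ is discontinuous form a meagre subset of $Y$, which is countable if $J=1$.
\end{proposition}

\begin{proof}
If $\gd$ is not thick, then $K_s$ is porous at $\gd$ for some $s>V(\gd)$. For rational $q\in(V(\gd),s)$ we have $\gd\in K_q\subset K_s$. Hence $\gd$ lies in the porous set $\{x\in K_q:K_q\text{ is porous at }x\}$.

If $\gd$ lies in none of the nowhere dense sets $\partial K_q$, with $q$ rational, then it is interior to $K_q$ for each rational $q>V(\gd)$. So $V$ is upper semicontinuous at $\gd$, and therefore continuous there. When $J=1$, each $K_q$ is an interval.
\end{proof}

\begin{remark}
Redundant measurements may confine $\G(E)$ to an embedded $C^1$ submanifold of dimension $k<J$. The same proof, carried out in charts, then shows that the unstable points have $k$-dimensional measure zero.
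\end{remark}

\subsection{Truths drawn from the prior}
Call $u\in X$ \emph{regular} if there is a bounded linear surjection $A:X\to Y$ such that $\G(u+h)=\G(u)+Ah+o(\|h\|_X)$ as $h\to0$ within each finite-dimensional subspace. Part (ii) of the next result is a variant of the absolute continuity criterion of Bouleau and Hirsch \cite{BH}.

\begin{proposition}\label{prop:regular}\leavevmode
\begin{enumerate}[(i)]
\item If $u\in X$ is regular, then $\G(u)$ is an interior point of $\G(E)$. If $M(g)$ contains a regular point, then $V$ is continuous at $g$.
\item If $N\subset Y$ is Lebesgue-null, then the regular points $u$ with $\G(u)\in N$ lie in a $\mu_0$-null set.
\item If $\G$ is real analytic and has one regular point, then $\mu_0$-almost every point is regular.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathcal D\subset E$ be countable and dense in $X$. Let $\mathcal W$ be the countable family of linear maps $Y\to E$ that send the standard basis into $\mathcal D$. If $u$ is regular with derivative $A$, then $AW$ is invertible for some $W\in\mathcal W$.

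(i) Put $W'=W(AW)^{-1}$. For every small $r>0$ we have $|\G(u+W'a)-\G(u)-a|\le r/2$ on the ball $|a|\le r$. This ball is compact and $\G$ is continuous. So for $w$ near $u$ in $X$ and $g'$ near $\G(u)$, the map $a\mapsto a+g'-\G(w+W'a)$ sends the ball into itself. Brouwer's theorem gives $|a|\le r$ with $\G(w+W'a)=g'$. Choosing $w\in E$ proves the first claim. If $u\in M(g)$, choosing $w=u$ gives $\limsup_{g'\to g}V(g')\le\sup_{|a|\le r}R(u+W'a)$, and we let $r\to0$.

(ii) A Borel set $Z\subset X$ is $\mu_0$-null if, for some linear $W:\R^k\to E$, all sections $\{a:u+Wa\in Z\}$ are Lebesgue-null. Indeed, Fubini's theorem gives $\mu_0(Z-Wa)=0$ for some $a$, and the Cameron--Martin theorem then gives $\mu_0(Z)=0$.

We may take $N$ to be Borel. Every regular point belongs to one of the countably many closed sets
\[
S_{W,j}=\{u:|\G(u+Wa)-\G(u)|\ge|a|/j\ \text{ whenever }|a|\le1/j\},\qquad W\in\mathcal W,\ j\ge1.
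\]
Split a section of $S_{W,j}\cap\G^{-1}(N)$ into countably many pieces of diameter at most $1/j$. On each piece the map $a\mapsto\G(u+Wa)$ takes values in $N$ and has a $j$-Lipschitz inverse. Each piece is therefore null.

(iii) For some $W\in\mathcal W$ the analytic function $H(u)=\det(D\G(u)W)$ is not identically zero. Since $X$ is connected and $\mathcal D$ is dense, at each zero of $H$ some iterated derivative of $H$ along directions in $\mathcal D$ is nonzero. By taking one of least order, we cover $\{H=0\}$ by countably many sets $\{H'=0,\ \partial_hH'\ne0\}$, with $H'$ smooth and $h\in\mathcal D$. Such a set meets each line in direction $h$ in isolated points. It is null by the observation in (ii).
\end{proof}

\subsection{Concentrated likelihoods}
Fix $\gd\in\G(E)$, and write $v=V(\gd)$ and $M=M(\gd)$. Fix also a continuous function $\varphi:Y\to(0,\infty)$ that tends to zero at infinity. Given likelihoods $L_n$, centres $z_n\in Y$ and widths $\delta_n>0$, define
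\begin{equation}\label{eq:local}
\xi_n=\frac{z_n-\gd}{\delta_n},\qquad \Delta_n=\sup_{g\in Y}\Big|L_n(g)-\varphi\Big(\frac{z_n-g}{\delta_n}\Big)\Big|.
\end{equation}
Let $u_n$ be a MAP estimator for $L_n$, and put $g_n=\G(u_n)$. The first result is deterministic.

\begin{lemma}\label{lem:local}
Suppose that $\delta_n\to0$, that $\Delta_n\to0$, and that $(\xi_n)$ is bounded.
\begin{enumerate}[(i)]
\item The sequences $|g_n-\gd|/\delta_n$ and $R(u_n)$ are bounded.
\item If $\gd$ is stable, or if $\varphi(\xi_n)\to\max\varphi$, then $\dist_E(u_n,M)\to0$.
\item If $\gd$ is thick and $\varphi$ has a unique maximizer $a$, then $(z_n-g_n)/\delta_n\to a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:opt}, there is $c>0$ such that for large $n$,
\begin{equation}\label{eq:lower}
L_n(g_n)e^{-V(g_n)}\ge(\varphi(\xi_n)-\Delta_n)e^{-v}\ge c.
\end{equation}
Since $L_n\le\max\varphi+\Delta_n$, this bounds $V(g_n)=R(u_n)$. Since $V\ge0$, it also gives $\varphi((z_n-g_n)/\delta_n)\ge c/2$ for large $n$. Thus $(z_n-g_n)/\delta_n$ is bounded, and so is $(g_n-\gd)/\delta_n$.

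(ii) By (i) and Lemma~\ref{lem:compact}, it suffices to show that $\limsup V(g_n)\le v$. If $\varphi(\xi_n)\to\max\varphi$, this follows from the first inequality in \eqref{eq:lower}.

Suppose instead that $\gd$ is stable, and let $s>v$. By (i), all $g_n$ lie in one set $K_t$, and $|g_n-\gd|=O(\delta_n)$. Hence there are $g_n'\in K_s$ with $|g_n'-g_n|=o(\delta_n)$. As $\varphi$ is uniformly continuous, $L_n(g_n)-L_n(g_n')\to0$. Moreover $L_n(g_n)\ge c$ for large $n$, so \eqref{eq:opt} gives
\[
V(g_n)\le s+\log\frac{L_n(g_n)}{L_n(g_n')}=s+o(1).
\]
Now let $s\downarrow v$.

(iii) For $s>v$, thickness provides $g_n'\in K_s$ within $o(\delta_n)$ of $z_n-\delta_na$, so that $L_n(g_n')\to\max\varphi$. We have $L_n(g_n)\ge e^{V(g_n)-s}L_n(g_n')$, and $V(g_n)\to v$ by (ii). Letting $s\downarrow v$ gives $\varphi((z_n-g_n)/\delta_n)\to\max\varphi$, and the claim follows.
\end{proof}

\begin{remark}\label{rem:uniform}
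Because the sequences in Lemma~\ref{lem:local} are arbitrary, its conclusions are uniform. Given $A,\eps>0$, there are $\kappa,C>0$ such that the conditions
\[
\delta_n\le\kappa,\qquad\Delta_n\le\kappa,\qquad|\xi_n|\le A
\]
imply $|g_n-\gd|/\delta_n+R(u_n)\le C$. If $\gd$ is stable, they also imply $\dist_E(u_n,M)\le\eps$. In case (iii), they imply $|(z_n-g_n)/\delta_n-a|\le\eps$. Otherwise, counterexamples with $\kappa=1/j$ and $C=j$ would form a sequence that contradicts the lemma.
\end{remark}

\begin{proposition}[Criterion]\label{prop:criterion}
Let $L_n$ and $z_n$ be random, and let $\delta_n=n^{-1}$ or $\delta_n=n^{-1/2}$. Suppose that $\Delta_n\to0$ in probability and that $\xi_n$ converges in law to a distribution with full support.
\begin{enumerate}[(i)]
\item The sequences $|g_n-\gd|/\delta_n$ and $\|u_n\|_E$ are bounded in probability.
\item If $\gd$ is stable, then $\dist_E(u_n,M)\to0$ in probability.
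\item If $\gd$ is not stable, there are $s>v$, $\theta>0$ and $N_k\to\infty$ such that
\[
\PP(R(u_n)>s)\ge\theta\qquad\text{for }N_k\le n\le2N_k.
\]
In particular, $\dist_E(u_n,M)$ does not tend to zero in probability.
\end{enumerate}
\end{proposition}

\begin{proof}
Parts (i) and (ii) follow from Remark~\ref{rem:uniform} and the tightness of $(\xi_n)$.

In (iii) there are $t>s>v$, $c>0$ and points $x_k\in K_t$ such that $0<r_k:=|x_k-\gd|\to0$ and $\dist(x_k,K_s)\ge cr_k$. Choose $\kappa>0$ and $T>1$ with
\begin{equation}\label{eq:T}
\kappa+\sup_{|x|\ge T-1}\varphi(x)<\Big(\min_{|x|\le1}\varphi(x)-\kappa\Big)e^{-t}.
\end{equation}
Let $N_k$ be the least $n$ for which $T\delta_n\le cr_k$. For large $k$ and $N_k\le n\le2N_k$,
\[
T\delta_n\le cr_k<T\delta_{N_k-1}\le4T\delta_n.
\]
For such $n$, consider the event on which $\Delta_n\le\kappa$ and $|z_n-x_k|\le\delta_n$. There, $L_n(x_k)e^{-V(x_k)}$ is at least the right side of \eqref{eq:T}. Every $g\in K_s$ satisfies $|z_n-g|\ge(T-1)\delta_n$, so $L_n(g)e^{-V(g)}$ is at most the left side. By \eqref{eq:opt}, $g_n\notin K_s$, and hence $R(u_n)>s$.

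Since $|x_k-\gd|/\delta_n\le4T/c$, this event has probability at least
\[
\inf_{|h|\le4T/c}\PP(|\xi_n-h|\le1)-\PP(\Delta_n>\kappa).
\]
Cover $\{|h|\le4T/c\}$ by finitely many open balls of radius $1/2$. Each unit ball in the infimum contains one of them. By the portmanteau theorem, the infimum stays bounded away from zero as $n\to\infty$. It remains to discard finitely many $k$.
\end{proof}

\section{Consistency of MAP estimators}
We apply these results to the two observation models and then examine their sharpness. The truth $u^\dagger$ is an element of $X$. When $\gd\in\G(E)$ we again write $v=V(\gd)$ and $M=M(\gd)$. This condition is weaker than $u^\dagger\in E$, and without it no limit in $E$ could solve $\G(u)=\gd$.

\subsection{Small noise limit}

\begin{theorem}[Small noise]\label{thm:small}
Let Assumptions~\ref{ass:main} hold, let $\gd\in\G(E)$, and let $u_n$ be MAP estimators for \eqref{eq:small}.
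\begin{enumerate}[(i)]
\item The sequences $n|\G(u_n)-\gd|$ and $\|u_n\|_E$ are bounded in probability. There is $u^*\in M$ such that, almost surely, some subsequence of $(u_n)$ converges to $u^*$ in the norm of $E$.
\item The following are equivalent:
\begin{enumerate}[(a)]
\item $\gd$ is stable;
\item $\dist_E(u_n,M)\to0$ in probability;
\item almost surely, $\dist_E(u_n,M)\to0$ along a set of indices of natural density one.
\end{enumerate}
They hold for all $\gd\in\G(E)$ outside a $\sigma$-porous set that does not depend on the noise.
\item Suppose that $\EE|\eta^m|^{J+1}<\infty$ and that $\rho_a(x)=O(|x|^{-q})$ for some $q>J+1$. Then almost surely $\G(u_n)\to\gd$, and every weak subsequential limit of $(u_n)$ solves $\G(u)=\gd$. If also $V|_{\G(E)}$ is continuous at $\gd$, then $\dist_E(u_n,M)\to0$ almost surely.
\item If $\gd$ is thick and $f_{\gd}$ has a unique maximizer $a$, then $n(\G(u_n)-\gd)$ converges in law to $\eta^m\gd+\eta^a-a$.
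\end{enumerate}
\end{theorem}

Gaussian noise satisfies the tail conditions in (iii), so parts (i) and (iii) contain the theorem of \cite{Dunlop}. Part (iv) shows that the rate in (i) is exact.

\begin{proof}
In \eqref{eq:local} take $\delta_n=1/n$, $z_n=y_n$ and $\varphi=f_{\gd}$. The vectors $\xi_n=\eta_n^m\gd+\eta_n^a$ are then independent with density $\varphi$.

We first estimate $\Delta_n$. For $r>0$ put $c_r=r/(2(1+|\gd|+r))$. If $|\xi_n|\le nr/2$ and $|g-\gd|\ge r$, then
\[
|y_n-g|\ge\tfrac12|g-\gd|\ge c_r\max\{1+|g|,\,1+|\gd|\}.
\]
In this case Lemma~\ref{lem:f} gives
\begin{equation}\label{eq:far}
L_n(g)\le\beta(c_rn),\qquad\varphi(n(y_n-g))\le\beta(c_rn).
\end{equation}
Consequently, whenever $|\xi_n|\le nr/2$,
\[
\Delta_n\le\beta(c_rn)+\sup_{|g-\gd|\le r}\|f_g-f_{\gd}\|_\infty .
\]
We choose first $r$ small and then $n$ large. For all $A,\kappa>0$ this yields a deterministic $n_0$ such that
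\begin{equation}\label{eq:Delta}
n\ge n_0\ \text{ and }\ |\xi_n|\le A\quad\Longrightarrow\quad\Delta_n\le\kappa.
\end{equation}
In particular $\Delta_n\to0$ in probability, and Proposition~\ref{prop:criterion} applies.

(i) The bounds are Proposition~\ref{prop:criterion}(i). Since $\varphi>0$, almost surely some subsequence of $(\xi_n)$ converges to a maximizer of $\varphi$. Along it $\Delta_n\to0$ by \eqref{eq:Delta}, so $\dist_E(u_n,M)\to0$ by Lemma~\ref{lem:local}(ii). As $M$ is compact, $(u_n)$ almost surely has a norm cluster point in $M$. The $u_n$ are independent, so each ball in a countable base of $E$ is visited infinitely often with probability zero or one. The set of cluster points is therefore almost surely equal to a deterministic set. This set meets $M$, and we choose $u^*$ in the intersection.

(ii) Proposition~\ref{prop:criterion} shows that (a) and (b) are equivalent. Assume (a), and fix $A,\eps>0$. By \eqref{eq:Delta} and Remark~\ref{rem:uniform}, for large $n$ the inequality $\dist_E(u_n,M)>\eps$ forces $|\xi_n|>A$. By the strong law, the set $\{n:\dist_E(u_n,M)>\eps\}$ almost surely has upper density at most $\PP(|\xi_1|>A)$. Letting $A\to\infty$ shows that it has density zero. A diagonal argument over $\eps=1/j$ gives (c).

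Conversely, assume (c) and let $s>v$. The proportion of indices $n\le N$ with $R(u_n)>s$ tends to zero almost surely, and hence in mean. If $\gd$ were not stable, then by Proposition~\ref{prop:criterion}(iii), for some $s$ this mean would be at least $\theta/2$ at $N=2N_k$. Thus (a) holds. The last assertion is Proposition~\ref{prop:porous}.

(iii) The hypotheses give $\EE|\xi_1|<\infty$, and $\sum_nn^J\beta(cn)<\infty$ for every $c>0$. Fix $r>0$. If $|\xi_n|\le nr/2$ and $|g_n-\gd|\ge r$, then \eqref{eq:opt} and \eqref{eq:far} give
\[
\varphi(\xi_n)=L_n(\gd)\le e^vL_n(g_n)\le e^v\beta(c_rn).
\]
Since $\varphi$ is the density of $\xi_n$, it follows that
\[
\PP(|g_n-\gd|\ge r)\le\PP(|\xi_1|>nr/2)+e^v\beta(c_rn)\,\mathrm{vol}\,B(0,nr/2).
\]
The right side is summable, so $g_n\to\gd$ almost surely by the Borel--Cantelli lemma. Weak convergence in $E$ implies convergence in $X$, which gives the claim about weak limits. At a continuity point of $V|_{\G(E)}$ we have $R(u_n)=V(g_n)\to v$, and Lemma~\ref{lem:compact} applies.

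(iv) By Remark~\ref{rem:uniform}, $n(y_n-g_n)\to a$ in probability, and $n(g_n-\gd)=\xi_n-n(y_n-g_n)$.
\end{proof}

\subsection{Large data limit}
Write $\ell_g=\log p_g$, with $p_g$ as in \eqref{eq:lik}. The symbols $\PP_g$ and $\EE_g$ refer to independent observations with density $p_g$, and $\nabla$ denotes differentiation in $g$. We impose the usual conditions of maximum likelihood theory. They involve the noise alone.

\begin{assumptions}\label{ass:large}\leavevmode
\begin{enumerate}[(i)]
\item The map $g\mapsto p_g$ is injective. For each $y$, $p_g(y)\to0$ as $|g|\to\infty$. For each $g$, $\EE_g|\ell_g|<\infty$.
\item For each $y$ the map $g\mapsto\ell_g(y)$ is $C^2$. Each $g$ has a neighbourhood $U$ with $\EE_g\sup_{g'\in U}\|\nabla^2\ell_{g'}\|<\infty$.
\item For each $g$ we have $\EE_g\nabla\ell_g=0$. The matrix $F(g)=\EE_g[\nabla\ell_g\nabla\ell_g^*]$ equals $-\EE_g\nabla^2\ell_g$ and is positive definite.
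\end{enumerate}
\end{assumptions}

\begin{proposition}\label{prop:verify}
Assumptions~\ref{ass:large} hold if both of the following do.
\begin{enumerate}[(i)]
\item The vector $\eta^a$ has moments of all orders, and $\log\rho_a$ is $C^2$ and polynomially bounded together with its first two derivatives.
\item We have $\EE\eta^m=0$, $\PP(\eta^m_j=-1)=0$ for each component $j$, and $\EE\exp(|\eta^m|^\alpha)<\infty$ for some $\alpha>0$.
\end{enumerate}
\end{proposition}

The proof is in the appendix. The proposition covers the mixed Gaussian model of \cite{Dunlop}, and also Gamma multipliers combined with Gaussian additive noise.

Let $z_n$ be a measurable maximizer of $g\mapsto\prod_{k\le n}p_g(y_k)$ over all of $Y$, and normalize $L_n$ so that $L_n(z_n)=1$. In \eqref{eq:local} take $\delta_n=n^{-1/2}$ and $\varphi(x)=\exp(-\frac12x^*F(\gd)x)$. The next lemma is classical in substance \cite{Wald,vdV}. The appendix proves it in the form that we need.

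\begin{lemma}\label{lem:mle}
Let Assumptions~\ref{ass:large} hold, and let $\gd\in Y$. Under $\PP_{\gd}$:
\begin{enumerate}[(i)]
\item For each $r>0$ there is $\gamma_r>0$ such that, almost surely, $\sup_{|g-\gd|\ge r}L_n(g)\le e^{-\gamma_rn}L_n(\gd)$ for large $n$. In particular, $z_n\to\gd$ almost surely.
\item There is $c>0$ such that, almost surely, for large $n$,
\[
L_n(g)\le\exp\big(-cn\min\{|g-z_n|^2,1\}\big)\qquad\text{for all }g\in Y.
\]
Moreover, $\Delta_n\to0$ almost surely.
\item The vectors $\xi_n$ converge in law to $N(0,F(\gd)^{-1})$, and $\liminf|\xi_n|=0$ almost surely.
\end{enumerate}
\end{lemma}

\begin{theorem}[Large data]\label{thm:large}
Let Assumptions~\ref{ass:main} and \ref{ass:large} hold, and let $u_n$ be MAP estimators for \eqref{eq:large}.
\begin{enumerate}[(i)]
\item For every $u^\dagger\in X$, $\G(u_n)\to\gd$ almost surely.
\item Let $\gd\in\G(E)$. Then $\sqrt n\,|\G(u_n)-\gd|$ and $\|u_n\|_E$ are bounded in probability, and almost surely a subsequence of $(u_n)$ converges in the norm of $E$ to a point of $M$. We have $\dist_E(u_n,M)\to0$ in probability if and only if $\gd$ is stable. The convergence is almost sure if $V|_{\G(E)}$ is continuous at $\gd$.
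\item For Lebesgue-almost every $\gd\in\G(E)$,
\[
\dist_E(u_n,M)\to0\qquad\text{and}\qquad\sqrt n\,|\G(u_n)-z_n|\to0\qquad\PP_{\gd}\text{-almost surely}.
\]
For these data, $\sqrt n(\G(u_n)-\gd)$ converges in law to $N(0,F(\gd)^{-1})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $r>0$. By Taylor's theorem and Assumptions~\ref{ass:large}, the difference $\ell_g-\ell_{\gd}$ is $\PP_{\gd}$-integrable for $g$ near $\gd$, and its mean tends to zero as $g\to\gd$. Since $E$ is dense in $X$, there is $g'\in\G(E)$ for which this mean exceeds $-\gamma_r/2$. By the strong law, almost surely $L_n(g')e^{-V(g')}>e^{-\gamma_rn}L_n(\gd)$ for large $n$. Lemma~\ref{lem:mle}(i) and \eqref{eq:opt} then give $|g_n-\gd|<r$ for large $n$.

(ii) By Lemma~\ref{lem:mle}, Proposition~\ref{prop:criterion} applies. It gives the bounds and the equivalence. Almost surely there is a subsequence along which $\xi_n\to0$, and Lemma~\ref{lem:local}(ii) and the compactness of $M$ yield the convergent subsequence. The last assertion follows from (i) and Lemma~\ref{lem:compact}, since $R(u_n)=V(g_n)$.

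(iii) We first show that for almost every $\gd\in\G(E)$, $\PP_{\gd}$-almost surely,
\begin{equation}\label{eq:close}
\sqrt n\,\dist(z_n,K_q)\to0\qquad\text{for every rational }q>V(\gd).
\end{equation}
Let $\pi$ be the standard Gaussian measure on $Y$. Consider the auxiliary experiment in which $\gd$ is drawn from $\pi$ and the data are then drawn from $\PP_{\gd}$. The conditional law of $\gd$ given $y_1,\dots,y_n$ is $\pi_n(\dee g)\propto L_n(g)\,\pi(\dee g)$. Since $z_n\to\gd$ almost surely, $\gd$ agrees almost surely with a measurable function of the data. L\'evy's martingale convergence theorem therefore gives $\pi_n(K_q)\to\mathbf 1_{K_q}(\gd)$ almost surely, for all rational $q$ at once. By Fubini's theorem there is a Lebesgue-null set $N$ such that, for $\gd\in\G(E)\setminus N$, $\PP_{\gd}$-almost surely,
\begin{equation}\label{eq:levy}
\pi_n(K_q)\to1\qquad\text{for every rational }q>V(\gd).
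\end{equation}

Fix such a $\gd$. Fix also a data sequence for which \eqref{eq:levy}, part (i) and the almost sure statements of Lemma~\ref{lem:mle} hold. The upper bound in Lemma~\ref{lem:mle}(ii) gives
\[
\int_Y L_n\,\dee\pi\le\int_Ye^{-cn|x|^2}\,\dee x+e^{-cn}=O(n^{-J/2}).
\]
Let $\eps>0$. Since $\Delta_n\to0$ and $z_n\to\gd$, both $L_n$ and the density of $\pi$ are bounded away from zero on $B(z_n,\eps/\sqrt n)$, uniformly for large $n$. This ball has volume proportional to $n^{-J/2}$, so
\[
\liminf_{n\to\infty}\pi_n\big(B(z_n,\eps/\sqrt n)\big)>0.
\]
By \eqref{eq:levy}, the ball meets $K_q$ for all large $n$. This proves \eqref{eq:close}.

Let $g_n'$ be a point of $K_q$ nearest to $z_n$. By \eqref{eq:close} and $\Delta_n\to0$, we have $L_n(g_n')\to1$. We use $g_n'$ in \eqref{eq:opt} and let $q\downarrow v$, which gives
\[
\liminf_{n\to\infty}L_n(g_n)e^{-V(g_n)}\ge e^{-v}.
\]
Now $L_n\le1$, and $\liminf V(g_n)\ge v$ by (i) and lower semicontinuity. Hence $V(g_n)\to v$ and $L_n(g_n)\to1$. The first limit and Lemma~\ref{lem:compact} give $\dist_E(u_n,M)\to0$. The second and Lemma~\ref{lem:mle}(ii) give $\sqrt n\,|g_n-z_n|\to0$. The limit law follows from Lemma~\ref{lem:mle}(iii).
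\end{proof}

\begin{corollary}\label{cor:prior}
For $\mu_0$-almost every regular point $u^\dagger\in X$, we have $\gd\in\G(E)$ and $\dist_E(u_n,M)\to0$. The convergence is in probability in the small noise limit. Under Assumptions~\ref{ass:large}, it is almost sure in the large data limit. If $\G$ is real analytic and has a surjective derivative at one point, these statements hold for $\mu_0$-almost every $u^\dagger\in X$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:regular} to the null sets in Theorems~\ref{thm:small}(ii) and \ref{thm:large}(iii).
\end{proof}

\begin{example}[An elliptic problem]
Let $D$ be a smooth bounded domain and let $X=C(\overline D)$. Let $w\in H_0^1(D)$ solve $-\Delta w+e^uw=1$, and put $\G_j(u)=\int_D\phi_jw$, where $\phi_1,\dots,\phi_J\in L^2(D)$ are linearly independent. Then
\[
D\G_j(u)h=-\int_Dhe^uww_j,
\]
where $w_j\in H^1_0(D)$ solves $-\Delta w_j+e^uw_j=\phi_j$. The $w_j$ are linearly independent and $w>0$ in $D$, so every $u$ is regular. By Proposition~\ref{prop:regular}(i), $\G(X)=\G(E)$, and $V$ is continuous on this set. With mixed Gaussian noise, it follows that $\dist_E(u_n,M)\to0$ almost surely in both limits, for every $u^\dagger\in C(\overline D)$.
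\end{example}

\begin{remark}[Purely multiplicative noise]
Suppose that $y_k=\eta_k\G(u^\dagger)$, with $\G$ and $\eta_k$ componentwise positive. As noted in \cite{Dunlop}, taking logarithms gives an additive model with forward map $\log\G$ and the same posterior. Theorem~\ref{thm:large} applies, with $\eta^m=0$, whenever the density of $\log\eta_k$ satisfies our assumptions. It does so for independent Gamma multipliers with mean one and shape $\alpha$. In that case $\rho_a(x)\propto\prod_j\exp(\alpha x_j-\alpha e^{x_j})$ and $F=\alpha I$.
\end{remark}

\begin{remark}[Besov priors]
An extension to Besov priors is suggested in \cite{Dunlop}. Let $X=B^t_{pp}(\mathbb T^d)$ and $E=B^s_{pp}(\mathbb T^d)$ carry their wavelet norms, where $1\le p<\infty$ and $t<s-d/p$, and let $R=\|\cdot\|_E^p$. These are weighted $\ell^p$ spaces, and the ratio of the weights tends to infinity, so (P1) holds. Property (P2) holds because, in $\ell^p$, coordinatewise convergence and convergence of the norms imply norm convergence. Also, $E$ is separable and dense in $X$. The proofs of Theorems~\ref{thm:small} and \ref{thm:large} therefore apply unchanged to the minimizers of $R-\log(L_n\circ\G)$. For $p=1$, additive Gaussian noise and locally Lipschitz $\G$, these minimizers are the MAP estimators \cite[Theorem 4.5]{ABDH}. In the other cases we assert the results for the minimizers only.
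\end{remark}

\subsection{Sharpness}\label{ssec:sharp}
All forward maps in this subsection are polynomially bounded and Lipschitz on bounded sets, as in \cite{Dunlop}.

\begin{example}[No fixed subsequence converges]\label{ex:cubic}
Let $X=Y=\R$, $\mu_0=N(0,1)$, $\G(u)=u^2(1-u)$ and $u^\dagger=0$, so that $M=\{0\}$. Consider \eqref{eq:small} with $\eta^a\sim N(0,1)$ and any $\eta^m$. Then $\xi_n=\eta^a_n$, and $\varphi$ is the standard normal density.

We have $V(g)\to0$ as $g\downarrow0$. For $g<0$ the only solution of $\G(u)=g$ exceeds $1$, and it tends to $1$ as $g\uparrow0$. By \eqref{eq:Delta}, uniformly for bounded $\xi_n$,
\[
\sup_{g\ge0}L_n(g)e^{-V(g)}=\varphi(\min\{\xi_n,0\})+o(1),\qquad
\sup_{g<0}L_n(g)e^{-V(g)}=e^{-1/2}\varphi(\max\{\xi_n,0\})+o(1).
\]
So, with probability tending to one, $g_n<0$ exactly when $\xi_n<-1$. Since $g_n\to0$ in probability and $u_n\in M(g_n)$,
\[
u_n-\mathbf 1\{\eta_n^a<-1\}\to0\qquad\text{in probability}.
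\]
The indicators are independent, identically distributed and nonconstant. Hence no deterministic subsequence of $(u_n)$ converges, even in probability. The subsequence in Theorem~\ref{thm:small}(i), and in the theorem of \cite{Dunlop}, must therefore be allowed to depend on the noise.

For the modified map $\G(u)=(|u|-1)_+^2(2-u)$, every truth in $[-1,1]$ has the unstable datum $0$. Regularity thus cannot be omitted from Corollary~\ref{cor:prior}.
\end{example}

\begin{proposition}\label{prop:sharp}
Let $J\ge2$ and $l\ge1$. For each of the following statements there are a dimension $d$ and a $C^l$ map $\G:\R^d\to Y$ of at most linear growth for which it holds, with the standard Gaussian prior.
\begin{enumerate}[(i)]
\item Every point of a prescribed compact porous set $S\subset Y$ lies in $\G(E)$ and is unstable.
\item For prescribed noise satisfying Assumptions~\ref{ass:main}, there is a set of data $\gd\in\G(E)$ of positive Lebesgue measure for which, in the small noise limit,
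\[
\dist_E(u_n,M)\to0\ \text{ in probability},\qquad\limsup_{n\to\infty}\dist_E(u_n,M)\ge1\ \text{ almost surely}.
\]
The regular truths with these data have positive prior measure.
\end{enumerate}
\end{proposition}

The proof is in the appendix. Compact porous sets can have Hausdorff dimension $J$, so by (i) the exceptional set can have full dimension. By (ii), Theorem~\ref{thm:large}(iii) has no analogue for \eqref{eq:small}, even when all noise is Gaussian.

\section{Conclusions and future work}
With a fixed prior and finitely many measurements, MAP estimators converge in probability to the minimum-norm solutions exactly when the exact datum is stable. Stability depends only on the prior and the forward map, and it holds for almost every attainable datum. The two limits share this criterion but differ in their almost sure behaviour. Accumulated observations give almost sure convergence for almost every datum, while independent observations with noise level $1/n$ need not.

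Our conclusions concern the distance to $M$, so they give convergence to a point when the minimum-norm solution is unique. We have not determined how the estimators choose among several such solutions. Nor have we characterized almost sure convergence at a prescribed datum. Infinite-dimensional data would need other methods, since we rely on the Lebesgue density theorem and on tightness of the rescaled noise in $Y$.

\appendix
\section{Additional proofs}

\begin{proof}[Proof of Proposition~\ref{prop:verify}]
Put $m=\mathbf 1+\eta^m$, so that $p_g(y)=\EE\rho_a(y-mg)$. This density has mean $g+\EE\eta^a$, which gives injectivity, and it has moments of all orders. Since $|mg|\ge|g|\min_j|m_j|$, dominated convergence gives $p_g(y)\to0$ as $|g|\to\infty$.

From now on let $g$ range over a bounded set. By Jensen's inequality, there are $C,q$ such that
\[
-\log\|\rho_a\|_\infty\le-\ell_g(y)\le-\EE\log\rho_a(y-mg)\le C(1+|y|)^q.
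\]
This completes the proof of Assumptions~\ref{ass:large}(i).

The first two derivatives of $\rho_a$ are bounded by $\rho_a$ times a polynomial. So $p_g(y)$ is $C^2$ in $g$, with
\begin{equation}\label{eq:derivs}
\partial_{g_j}p_g(y)=-\EE[m_j\,\partial_j\rho_a(y-mg)],\qquad\partial_{g_i}\partial_{g_j}p_g(y)=\EE[m_im_j\,\partial_i\partial_j\rho_a(y-mg)].
\end{equation}
Let $\nu$ be the law of $\eta^m$ reweighted by $\rho_a(y-mg)/p_g(y)$. Markov's inequality and the lower bound on $p_g$ give
\[
\nu(|\eta^m|>\tau)\le C'\exp\big(C(1+|y|)^q-\tau^\alpha\big).
\]
Splitting the tail integral at $\tau^\alpha=2C(1+|y|)^q$ shows that each moment of $\nu$ is bounded by a polynomial in $|y|$, uniformly in $g$. After division by $p_g(y)$, the expressions in \eqref{eq:derivs} are bounded by $\nu$-integrals of polynomials in $|y|$ and $|\eta^m|$. Hence $\nabla\ell_g(y)$ and $\nabla^2\ell_g(y)$ are polynomially bounded in $y$, uniformly in $g$. This proves Assumptions~\ref{ass:large}(ii).

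The function $\rho_a$ and its first two derivatives are integrable against all polynomials, so we may integrate \eqref{eq:derivs} by parts. The result is
\[
\int\nabla p_g\,\dee y=0,\qquad\int\nabla^2p_g\,\dee y=0,\qquad\int y_i\,\partial_{g_j}p_g\,\dee y=\delta_{ij}\,\EE m_j=\delta_{ij}.
\]
The first two identities give the equalities in Assumptions~\ref{ass:large}(iii). If $a^*F(g)a=0$, then $a^*\nabla p_g=0$ almost everywhere, and the third identity gives $a=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mle}]
(i) We follow Wald \cite{Wald}. Compactify $Y$ by one point, at which we set $\ell_\infty=-\infty$. The difference $\ell_g-\ell_{\gd}$ is upper semicontinuous in $g$, and it is bounded above by the integrable function $\log\|\rho_a\|_\infty-\ell_{\gd}$. For $g\ne\gd$ its mean is negative, by injectivity and Jensen's inequality. By monotone convergence, each $g\ne\gd$ has a neighbourhood $U$ with $\EE_{\gd}\sup_{g'\in U}(\ell_{g'}-\ell_{\gd})<0$. Finitely many of these neighbourhoods cover the complement of $B(\gd,r)$, and the strong law gives the bound.

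(ii) Put $F=F(\gd)$ and $H_n(g)=-n^{-1}\sum_{k\le n}\nabla^2\ell_g(y_k)$. By the strong law, almost surely, for all small rational $r$,
\begin{equation}\label{eq:hess}
\limsup_{n\to\infty}\sup_{|g-\gd|\le r}\|H_n(g)-F\|\le\EE_{\gd}\sup_{|g-\gd|\le r}\|\nabla^2\ell_g-\nabla^2\ell_{\gd}\|.
\end{equation}
By dominated convergence the right side tends to zero with $r$. Since $z_n$ is a critical point, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
-\log L_n(g)=\frac n2(g-z_n)^*H_n(\bar g)(g-z_n)
\end{equation}
for some $\bar g$ on the segment from $z_n$ to $g$. Let $\lambda$ be the least eigenvalue of $F$, and fix $r$ such that the right side of \eqref{eq:hess} is less than $\lambda/2$. For large $n$ we then have $L_n(g)\le\exp(-n\lambda|g-z_n|^2/4)$ on $B(\gd,r)$. Outside this ball, $L_n(g)\le e^{-\gamma_rn}$ by (i). This proves the upper bound.

By \eqref{eq:hess} and \eqref{eq:taylor}, $L_n(z_n-x/\sqrt n)\to\varphi(x)$ uniformly for $|x|\le A$. For $|x|>A$ and large $n$, the upper bound gives $L_n(z_n-x/\sqrt n)\le e^{-cA^2}$. Letting $A\to\infty$ shows that $\Delta_n\to0$.

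(iii) Let $S_n=n^{-1/2}\sum_{k\le n}\nabla\ell_{\gd}(y_k)$. Then $S_n=\bar H_n\xi_n$, where $\bar H_n$ is the average of $H_n$ over the segment from $\gd$ to $z_n$. By \eqref{eq:hess}, $\bar H_n\to F$ almost surely, so the central limit theorem gives the limit law. For $\eps>0$, the tail event $\{\liminf|S_n|\le\eps\}$ has probability at least $\lim\PP(|S_n|\le\eps)>0$. By Kolmogorov's zero--one law, its probability is one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $Q_0=[0,1]^J$. We first show that there is $c=c(J,l)>0$ with the following property. For each nonempty compact $S\subset Q_0$ there is a $C^l$ map $\G$ of at most linear growth such that
\begin{enumerate}[(a)]
\item $S\subset K_{1/2}$, $K_2\subset Q_0$, and $V(g)\le(9+|g|^2)/2$ for all $g\in Y$;
\item every open ball of radius $r\le1$ that misses $S$ contains a point $g$ with $\dist(g,K_2)\ge cr$.
\end{enumerate}
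The construction maps nested balls onto nested cubes; compare \cite{Kaufman}.

Fix an integer $b>8^l$. A cube of generation $k$ is a set $Q=a_Q+b^{-k}Q_0$ with $a_Q\in b^{-k}\Z^J$. Let $\mathcal Q_k$ be the family of those that lie in $Q_0$ and meet $S$, and let $\hat Q$ denote the parent of $Q$. To each $Q\in\mathcal Q_k$ we attach a closed ball $B_Q\subset\R^{b^J}$ with radius $8^{-k}$ and centre $x_Q$. We set $x_{Q_0}=0$, and give the $i$th child of $Q\in\mathcal Q_k$ the centre $x_Q+\frac14\,8^{-k}e_i$. The balls of the children are then disjoint, and they lie in the concentric ball of half the radius of $B_Q$.

Let $\chi$ be smooth, with values in $[0,1]$, equal to one for $|x|\le1/2$, and supported in the open unit ball. Define
\[
\G_0(x)=\sum_{k\ge1}\sum_{Q\in\mathcal Q_k}(a_Q-a_{\hat Q})\,\chi\big(8^k(x-x_Q)\big).
\]
The $k$th inner sum has $C^l$ norm $O(b^{-k}8^{kl})$, so $\G_0$ is $C^l$. If $x$ lies in $B_Q$, with $Q\ne Q_0$, but in no ball of a later generation, then the series telescopes to a point of the segment $[a_{\hat Q},a_Q]$. If $x$ lies in an infinite chain of balls, then $\G_0(x)$ is the point of $S$ common to the corresponding cubes, and every point of $S$ arises in this way. For all other $x$, including $x=0$, we have $\G_0(x)=0=a_{Q_0}$. So the range of $\G_0$ lies in the union of $S$ and these segments, and the image of the closed unit ball contains $S$.

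Let $\Lambda$ be the union of all lines through points of $\Z^J$ with nonzero direction in $\{0,\dots,b-1\}^J$. It is $\Z^J$-periodic, and only finitely many of its lines meet $Q_0$. Since $J\ge2$, the cube $Q_0$ contains an open ball of some radius $c_0>0$ that misses $\Lambda$. Let $P$ be a cube of generation $j$ that misses $S$, and let $Q\in\mathcal Q_k$ with $k\ge1$. If $k\le j$, the segment $[a_{\hat Q},a_Q]$ lies in $b^{-j}\Lambda$. If $k>j$, it lies in $\hat Q$, which meets $S$ and is therefore disjoint from the interior of $P$. Hence $P$ contains an open ball of radius $c_0b^{-j}$ that misses the range of $\G_0$.

Now take a bounded smooth function $\psi$ with $\psi=0$ on $[-2,2]$ and $\psi(3)=1$, and put
\[
\G(x,\tau,w)=\G_0(x)+\psi(\tau)w,\qquad(x,\tau,w)\in\R^{b^J}\times\R\times\R^J.
\]
Then $K_2$ lies in the range of $\G_0$, and $\G(0,3,g)=g$, so (a) holds. Every ball of radius $r\le1$ contains a cube of some generation whose side is comparable to $r$, so (b) holds too.

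(i) After a similarity transformation of $Y$, we may assume that $S\subset Q_0$. Let $\gd\in S$. By porosity and (b), there are points $x_k\to\gd$, $x_k\neq\gd$, for which $\dist(x_k,K_2)/|x_k-\gd|$ is bounded away from zero. By (a), these points lie in a single set $K_t$, and $V(\gd)\le1/2<2$. So $\gd$ is unstable.

(ii) Put $t=(9+J)/2$. By Lemma~\ref{lem:f} there is $T>1$, depending only on the noise, such that
\[
\sup\{f_g(x):g\in Q_0,\ |x|\ge T-1\}<e^{-t}\min\{f_g(x):g\in Q_0,\ |x|\le1\}.
\]
Whatever the set $S$, it follows from (a) and \eqref{eq:opt} that
\begin{equation}\label{eq:jump}
g\in Q_0,\quad\dist(g,K_2)\ge T/n,\quad|y_n-g|\le1/n\qquad\Longrightarrow\qquad R(u_n)>2.
\end{equation}
Define
\[
A_k=2(T/c+1)\sqrt J\,b^k,\qquad\theta_k=\mathrm{vol}\,B(0,1)\cdot\min\{f_g(x):g\in Q_0,\ |x|\le A_k+1\}>0.
\]
Choose integers $j_k\ge k$ so large that $N_k=\lceil Tb^{j_k}\cdot 2/c\,\rceil$ satisfies $N_k\theta_{k+1}\ge k$. For every $k\ge1$, remove from each cube of generation $j_k-k$ in $Q_0$ the interior of one subcube of generation $j_k$. The remaining set $S$ is compact, and its measure is at least $1-\sum_{k\ge1}b^{-kJ}>0$. Let $\G$ be the map associated with $S$.

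Fix $\gd\in S$ and $k\ge1$. Applying (b) to the ball inscribed in a nearby removed cube, we find $g\in Q_0$ with
\[
\dist(g,K_2)\ge\tfrac c2\,b^{-j_k},\qquad|g-\gd|\le\sqrt J\,b^{k-j_k}.
\]
For $N_k\le n\le2N_k$ this gives $\dist(g,K_2)\ge T/n$ and $n|g-\gd|\le2A_k\le A_{k+1}$. By \eqref{eq:jump},
\[
\PP(R(u_n)>2)\ge\PP\big(|\xi_n-n(g-\gd)|\le1\big)\ge\theta_{k+1}.
\]
Thus $\sum_n\PP(R(u_n)>2)\ge k$ for every $k$. The events are independent, so by the second Borel--Cantelli lemma, almost surely $\|u_n\|_E>2$ infinitely often. The points of $M$ have norm at most $1$, so $\limsup\dist_E(u_n,M)\ge1$ almost surely.

By Theorem~\ref{thm:small}(ii), convergence in probability holds for $\gd$ in a subset $S'\subset S$ of full measure. Finally, every point $(x,\tau,w)$ with $\psi(\tau)\ne0$ is regular. By Fubini's theorem, those among them with $\G(x,\tau,w)\in S'$ have positive prior measure.
\end{proof}

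\end{document}
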